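# Batch Size Governs the Duality Between Sharpness-Aware Minimization and Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2024) proved that, in a model with robust and non-robust features, Sharpness-Aware Minimization (SAM) puts more weight on the robust feature than standard training does. Their proof perturbs a single weight against the population loss. We analyze the mini-batch SAM objective in the same model, where all $n+1$ weights are perturbed in a Euclidean ball of radius $\epsilon$ and $m$ samples share one perturbation. For every radius and every batch size up to a constant fraction of $n$, we show that the relative gain in robust feature weight is at least of order
$$\tau=\min\{\epsilon,\ (\epsilon^2/m)^{1/3},\ 1\}.$$
When $\tau$ is below a constant, this rate is tight, and every SAM solution is exactly an Adversarial Training (AT) solution. SAM then gains $\Theta(\tau)$ in robust accuracy and loses $\Theta(\tau^2)$ in natural accuracy. The range of batch sizes is optimal in order: when $m$ is a large multiple of $n$, SAM can lower the robust feature weight.

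## 1. Introduction

**Adversarial Training (AT)** (Madry et al., 2018) protects a classifier by training it on worst-case inputs, at a cost in natural accuracy. **Sharpness-Aware Minimization (SAM)** (Foret et al., 2021) trains against worst-case weights. Wei et al. (2023) and Zhang et al. (2024) observed that SAM also improves adversarial robustness. They explained this in the model of Tsipras et al. (2019), which has one robust and $n$ non-robust features. Their main theorem is $W_R^{SAM}>W_R^*$, where $W_R$ is the relative weight of the robust feature and $W_R^*$ is its value under standard training. They also obtained a gain that is quadratic in the SAM radius.

That proof perturbs only the weight of the robust feature, and uses one perturbation for the whole population. SAM perturbs every weight and chooses a new perturbation for each mini-batch. This leaves two questions:

**(1) For which batch sizes does SAM on all weights favor the robust feature?**

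**(2) How much adversarial training is a given radius and batch size worth?**

Table 1 summarizes our answers.

*Table 1. Relative gain in robust feature weight, in the range where the gain is small. The constant $t^*$ is defined in Section 4.1. The coefficient in the first row is corrected as explained in Section 4.3.*

| Perturbed weights | Batch size and radius | $W_R^{SAM}/W_R^*-1$ |
|---|---|---|
| One (Zhang et al., 2024) | population | $\approx\epsilon^2/(3n)$ |
| All | $m\le cn$, $\epsilon\le 1/m$ | $\Theta(\epsilon)$ |
| All | $m\le cn$, $\epsilon\ge 1/m$ | $\Theta((\epsilon^2/m)^{1/3})$ |
| All | population | $\approx(t^{*2}-2)\epsilon^2/(3n)$ |

Our contributions are the following.

1. We prove $W_R^{SAM}>W_R^*$, with a quantitative gap, for SAM on all weights, at every radius and every batch size $m\le cn$.
2. We replace the approximate relation between SAM and AT by an identity of solutions. The equivalent AT radius has matching upper and lower bounds, and we find its leading constant in both regimes.
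3. We show that the inequality can reverse for $m\ge Cn$.

## 2. Background and Related Work

### 2.1 Sharpness-Aware Minimization (SAM)

Foret et al. (2021) called the dependence of SAM on the number of samples sharing a perturbation *$m$-sharpness*. Andriushchenko and Flammarion (2022), Wen et al. (2022) and Luo et al. (2025) studied its effect on implicit bias and sharpness. For linear models with $m=1$, SAM lowers each margin by $\epsilon\|x\|$, a fact that Baek et al. (2024) used to study label noise. For $m>1$, the inner problem couples the samples and has no such closed form.

### 2.2 Adversarial Robustness and Adversarial Training

A perturbation of first-layer weights can be rewritten as a perturbation of the input (Petzka et al., 2021; Ma and Ying, 2021). This connects flatness to input smoothness, but does not determine which features a minimizer uses. The closest results on that question are those of Wei et al. (2023) and Zhang et al. (2024). In experiments on deep networks, Crawford et al. (2026) found that SAM leaves the robustness of the learned features largely unchanged. This is a further reason to ask how large the effect is and when it occurs.

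An adversary with a shared budget attacks the samples nearest the decision boundary. This mechanism is known from Wasserstein-robust classification (Ho-Nguyen and Wright, 2020; Mehrabi et al., 2021). Our proofs also use the leave-one-out, or cavity, method (Mézard et al., 1987) and the second-moment method for mixtures (Ingster and Suslina, 2003).

## 3. Intuitive Understanding

This section is heuristic and is not used in the proofs.

When $m\ll n$, the samples in a batch are nearly orthogonal. One weight perturbation can therefore move their normalized margins independently, subject to a total squared displacement of about $\epsilon^2$. Flipping all margins in $[0,b]$ costs about $m\int_0^b x^2\,dx\asymp mb^3$, and no margin can move by more than $\epsilon$. So SAM should act like an input attack of depth $\min\{\epsilon,(\epsilon^2/m)^{1/3}\}$. When $m\gg n$, the margins can no longer be moved independently, and the analogy fails.

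Approximating the objective in this way does not locate its minimizer at small radii, because the approximation error exceeds the effect. We instead estimate the derivative of the objective. Seen from one sample, SAM acts as an input attack whose depth is the *Gaussian width of the set of optimal perturbations for the other samples*. We then bound this width from both sides.

## 4. Theoretical Insights

### 4.1 A Binary Classification Model

Let $y$ be uniform on $\{-1,+1\}$. Given $y$, the features are independent, with
$$\Pr(x_1=y)=p,\qquad \Pr(x_1=-y)=q=1-p,\qquad x_2,\dots,x_{n+1}\sim\mathcal N(\eta y,1),$$
where $p\in(1/2,1)$. The classifier is $\operatorname{sgn}(w\cdot x)$, and its **robust feature weight** is
$$W_R=\frac{w_1}{w_2+\dots+w_{n+1}}.$$
As in Tsipras et al. (2019), we take $\eta=\mu/\sqrt n$ with $\mu>0$ fixed. Put
$$L=\tfrac12\ln(p/q),\qquad t^*=L/\mu .$$
The constants $c,C>0$, and those implicit in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $p$ and $\mu$ unless a subscript says otherwise. They may change from line to line.

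### 4.2 Standard Training (ST) and Adversarial Training (AT)

Following Zhang et al. (2024), an input attack is an $\ell_\infty$ perturbation of the non-robust features. Their Theorems 4.2 and 4.3 state that, for $0\le\epsilon_{AT}<\eta$, robust accuracy is maximized by
$$w^{AT}(\epsilon_{AT})=\Big(\frac{L}{\eta-\epsilon_{AT}},1,\dots,1\Big).\tag{1}$$
Standard training is the case $\epsilon_{AT}=0$, so $W_R^*=L/(n\eta)$.

### 4.3 Sharpness-Aware Minimization (SAM)

For $m$ independent samples, the SAM objective is
$$\mathcal L_m(w)=\mathbb E\max_{\|\delta\|_2\le\epsilon}\frac1m\sum_{i=1}^m\mathbf 1\{y^{(i)}(w+\delta)\cdot x^{(i)}\le0\}.$$
For $m=\infty$, the average is replaced by the population error.

The zero-one loss is scale invariant, so the radius has meaning only after a scale is fixed. A **SAM solution** is a global minimizer of $\mathcal L_m$ subject to
$$\kappa w_1^2+w_2^2+\dots+w_{n+1}^2=n .$$
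Unless stated otherwise, $\kappa=0$. This is the scale of Zhang et al., who set $w_2=\dots=w_{n+1}=1$, but we do not assume that these weights are equal. When $\kappa=0$ we allow $w_1=+\infty$, meaning the classifier $\operatorname{sgn}(x_1)$ with $W_R=\infty$. The choice $\kappa=1$ fixes the full Euclidean norm. Throughout,
$$\tau=\min\{\epsilon,(\epsilon^2/m)^{1/3},1\}.$$

**Theorem 4.1 (Mini-batch SAM).** *There is $c>0$ such that, for all $1\le m\le cn$ and all $\epsilon>0$, SAM solutions exist and each satisfies*
$$W_R^{SAM}\ge(1+c\tau)\,W_R^*.$$

The restriction to $m=O(n)$ cannot be removed.

**Theorem 4.2 (Large-batch SAM).** *There is $r_0=r_0(p,\mu)>0$ such that the following hold for $n\ge2$ and $\epsilon=r\sqrt n$ with $0<r\le r_0$.*

*(a) For $m=\infty$, the SAM solution is unique, and*
$$W_R^{SAM}=\Big(1+\frac{t^{*2}-2}{3}\,r^2+O(r^4)\Big)W_R^*.$$

*(b) If $t^*<\sqrt2$, then for all $m\ge C_r n$, SAM solutions exist and each satisfies $W_R^{SAM}<W_R^*$.*

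For example, $p=0.95$ and $\mu=2$ give $t^*\approx0.74$. At one and the same radius, small batches then raise $W_R$ and large batches lower it.

If only $w_1$ is perturbed, the calculation behind part (a) gives the factor $1+\epsilon^2/(3n)+O(\epsilon^4/n^2)$. Theorem 4.5 of Zhang et al. has the coefficient $2/3$ in place of $1/(3n)$, because its proof uses the Gaussian weight $e^{-w^2}$ in place of $e^{-w^2/(2n)}$. The sign of their effect is unchanged.

### 4.4 Relation between SAM and AT

The next theorem shows that Theorem 4.1 is tight. It also covers $\kappa=1$, so the gain does not come from leaving $w_1$ unconstrained.

**Theorem 4.3 (Exact duality).** *There are $c,C>0$ with the following property. Let $\kappa\in\{0,1\}$, $1\le m\le cn$ and $0<\tau\le c$. Then SAM solutions exist, and each is a positive multiple of $w^{AT}(\epsilon_{AT})$ for some $\epsilon_{AT}$ with*
$$c\,\eta\tau\le\epsilon_{AT}\le C\,\eta\tau .$$
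*In particular, $W_R^{SAM}=(1+\Theta(\tau))W_R^*$, and natural accuracy is $\Theta(\tau^2)$ below that of ST. For each $\alpha\in(0,1)$ and $\tau\le c_\alpha$, robust accuracy at attack radius $\alpha\eta$ is $\Theta_\alpha(\tau)$ above that of ST.*

We can also identify the leading constants. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $D_*=2\sqrt{pq}\,\varphi(\mu)e^{-t^{*2}/2}$.

**Theorem 4.4 (Leading constants).** *In Theorem 4.3, let $\kappa=0$.*

*(a) If $m=1$, then $\sqrt n\,\epsilon_{AT}=\epsilon\,(1+O(\epsilon+n^{-1/2}))$.*

*(b) Fix $\tau\le c$, set $\epsilon^2=m\tau^3$, and let $m\to\infty$ with $m/n\to0$. Every limit point of $\sqrt n\,\epsilon_{AT}$ equals*
$$\tfrac23\,(3/D_*)^{1/3}\,\tau+O(\tau^2).$$

Thus, in the cube-root regime, the SAM radius must grow like $\sqrt m$ to keep robustness fixed as the batch grows. Appendix A contains the proofs.

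## 5. Conclusion

In the robust and non-robust feature model, mini-batch SAM favors the robust feature at every radius as long as $m\le cn$. For small $\tau$, it coincides with AT at a radius of order $\eta\tau$. For $m\ge Cn$, the effect can reverse.

Like the theorem they extend, these results concern exact optimization of the zero-one loss over linear classifiers. They do not cover the one-step SAM algorithm or deep networks, and they locate the critical batch size only up to a constant factor.

## References

- M. Andriushchenko and N. Flammarion. Towards understanding sharpness-aware minimization. ICML, 2022.
- C. Baek, Z. Kolter, and A. Raghunathan. Why is SAM robust to label noise? ICLR, 2024.
- S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford, 2013.
- J. Crawford et al. Adversarial samples are not created equal. arXiv:2601.00577, 2026.
- P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.
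- N. Ho-Nguyen and S. J. Wright. Adversarial classification via distributional robustness with Wasserstein ambiguity. arXiv:2005.13815, 2020.
- Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- H. Luo, M. Harandi, D. Phung, and T. Le. Unveiling m-sharpness through the structure of stochastic gradient noise. NeurIPS, 2025.
- C. Ma and L. Ying. On linear stability of SGD and input-smoothness of neural networks. NeurIPS, 2021.
- A. Madry, A. Makelov, L. Schmidt, D. Tsipras, and A. Vladu. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.
- M. Mehrabi, A. Javanmard, R. A. Rossi, A. Rao, and T. Mai. Fundamental tradeoffs in distributionally adversarial training. arXiv:2101.06309, 2021.
- M. Mézard, G. Parisi, and M. Virasoro. *Spin Glass Theory and Beyond*. World Scientific, 1987.
- R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
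- H. Petzka, M. Kamp, L. Adilova, C. Sminchisescu, and M. Boley. Relative flatness and generalization. NeurIPS, 2021.
- D. Tsipras, S. Santurkar, L. Engstrom, A. Turner, and A. Madry. Robustness may be at odds with accuracy. ICLR, 2019.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- Z. Wei, J. Zhu, and Y. Zhang. Sharpness-aware minimization alone can improve adversarial robustness. arXiv:2305.05392, 2023.
- K. Wen, T. Ma, and Z. Li. How does sharpness-aware minimization minimize sharpness? arXiv:2211.05729, 2022.
- Y. Zhang, H. He, J. Zhu, H. Chen, Y. Wang, and Z. Wei. On the duality between sharpness-aware minimization and adversarial training. ICML, 2024. arXiv:2402.15152.

## Appendix A. Proofs

We use four standard facts (Boucheron et al., 2013; Muirhead, 1982; Vershynin, 2018).

- **(F1)** An $r$-Lipschitz function of a standard Gaussian vector has variance at most $r^2$.
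- **(F2)** An $m\times d$ standard Gaussian matrix $X$ satisfies $\mathbb E\|X\|_{op}^2\le C(m+d)$. If $d>m+1$, then $\mathbb E(XX^\top)^{-1}=I/(d-m-1)$. If $m/d\to0$, its extreme singular values are $\sqrt d\,(1+o(1))$ in probability.
- **(F3)** Let $P$ be a product law on $m$ coordinates, and let $N$ change by at most $1$ when one coordinate changes. Then $|\mathbb E_QN-\mathbb E_PN|\le\sqrt{m\,\mathrm{KL}(Q\|P)/2}$ for every law $Q$.
- **(F4)** Over homogeneous halfspaces in $\mathbb R^d$, the expected largest gap between population accuracy and accuracy on $m$ independent samples is at most $C\sqrt{d/m}$.

### A.1 Notation and existence

Rescale the weights and the radius together so that $w=(t,v)$ with $\|v\|=1$. The radius becomes
$$r=\epsilon\sqrt{(1+\kappa t^2)/n}.$$
Let $u=(1,\dots,1)/\sqrt n$ and $\nu=\mu\,u\cdot v$. Then $W_R/W_R^*=t\mu/(t^*\nu)$.

Rotate the last $n$ coordinates so that $w=(t,1,0)$. A signed sample $z=yx$ becomes $(s,G,g)$, with independent components
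$$s\in\{\pm1\},\quad\Pr(s=1)=p,\qquad G\sim\mathcal N(\nu,1),\qquad g\sim\mathcal N(\beta,I_{n-1}),$$
where $\|\beta\|^2=\mu^2-\nu^2$. Its margin $M=ts+G$ satisfies $\Pr(M>x)=F(\nu-x,t)$, where
$$F(\nu,t)=p\Phi(\nu+t)+q\Phi(\nu-t).$$
With $D=2\sqrt{pq}\,\varphi(\nu)e^{-t^2/2}$, the partial derivatives are
$$F_t=D\sinh(L-\nu t),\qquad F_\nu=D\cosh(L-\nu t).\tag{2}$$
So $F(\mu,\cdot)$ increases from $q$ to its unique maximum at $t^*$, and then decreases to $p$. Fix $T\ge2t^*$ such that $F(\mu,t)<p$ for $t<-T$.

Let
$$N=\min_{\|\delta\|\le r}\#\{i\le m:(w+\delta)\cdot z_i>0\}.$$
SAM maximizes $\mathcal A(t,v)=\mathbb EN/m$, and $\mathcal A\le F(\nu,t)\le F(\mu,t)$. Write $J_m(t,\nu,r)$ for $\mathbb EN/m$ when $\beta$ is replaced by $0$. In particular, $\mathcal A(t,u)=J_m(t,\mu,r)$.

For $I\subseteq[m]$, let $\mathcal C_I=\{w':w'\cdot z_i\le0\text{ for all }i\in I\}$. Then $m-N$ is the largest $|I|$ with $\operatorname{dist}(w,\mathcal C_I)\le r$. If $m\le n$ or $r<1$, then
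$$\text{almost surely, }\operatorname{dist}(w,\mathcal C_I)\ne r\text{ for every }I.\tag{3}$$
Indeed, a nonzero squared distance equals $M_S^\top\Gamma_S^{-1}M_S$ for some linearly independent subfamily $S$, with margins $M_S$ and Gram matrix $\Gamma_S$. If $|S|=n+1$, which requires $m>n$, this is $\|w\|^2\ge1>r^2$. Otherwise, for fixed signs, it is a rational function of the Gaussian coordinates that takes the value $0$ somewhere. It therefore equals $r^2$ only on a null set.

By (3), $\mathcal A$ is continuous. For $\kappa=0$, it tends to $p$ as $t\to+\infty$ and to $q$ as $t\to-\infty$, uniformly in $v$. Hence solutions exist and have $\mathcal A\ge p$. Any point with finite $t$ and $\mathcal A\ge p$ has $\nu>0$, because $F(\nu,t)<p$ for $\nu\le0$.

### A.2 Leaving one sample out

In this subsection and the next, $\beta=0$, $|t|\le T$ and $0\le\nu\le\mu$. Put
$$\rho=r\sqrt n,\qquad\lambda=\ln r,\qquad\tau_m=\min\{\rho,(\rho^2/m)^{1/3},1\}.$$
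Note that $r\le\tau_m$ whenever $r\le1$ and $m\le n$.

Let $N'$ be the minimum count for the first $m-1$ samples. Let $K$ be the set of $\xi=(\xi_1,\xi_2,\xi')$ in the unit ball for which $\delta=r\xi$ attains $N'$. The count is integer valued and lower semicontinuous, so $K$ is nonempty and compact. Writing the last sample as $(s,G,g)$, define
$$H=r\max_{\xi\in K}(-\xi'\cdot g),\qquad\omega=\mathbb E[H\mid K]\in[0,\rho],\qquad\bar\omega=\min\{\omega,1\}.$$

**Lemma A.1.** *Let $m\le n$ and $r\le c$.*

*(a) There is a function $Y$ of $(K,s,g)$ such that $N=N'+\mathbf 1\{M>Y\}$. For every Lipschitz $\psi$ with $|\psi'(x)|\le C/(1+|x|)$,*
$$\mathbb E\big[\,|\psi(Y)-\psi(\omega)|\ \big|\ K,s\big]=O(r).\tag{4}$$
*In particular,*
$$\Pr(M>Y)=\mathbb EF(\nu-\omega,t)+O(r).\tag{5}$$

*(b) The function $J_m$ is Lipschitz in $(t,\nu,\lambda)$. In any direction $(\dot t,\dot\nu,\dot\lambda)$ of norm at most $2$, every limit point of its difference quotients equals*
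$$\mathbb E\big[\dot t\,F_t(\nu-\omega,t)+(\dot\nu-\omega\dot\lambda)F_\nu(\nu-\omega,t)\big]+O(r).\tag{6}$$

Derivatives of $J_m$ are understood in this sense below.

*Proof.* (a) If some $\xi\in K$ misclassifies the last sample, then $N=N'$. Otherwise every perturbation leaves at least $N'+1$ samples correct, and $N=N'+1$. The second case occurs exactly when
$$G>\gamma:=\max_{\xi\in K}\gamma_\xi,\qquad\gamma_\xi=\frac{-ts-r\xi_1s-r\xi'\cdot g}{1+r\xi_2}.$$
Set $Y=\gamma+ts$. Then $Y=r\max_{\xi\in K}(-\xi\cdot(s,\gamma,g))$, so $|Y-H|\le Cr(1+|Y|)$.

For small $r$, every $x$ between $Y$ and $H$ has $1+|x|\ge(1+|Y|)/2$. Hence $|\psi(Y)-\psi(H)|\le Cr$. By (F1), $\mathbb E[|H-\omega|\mid K]\le r$, and (4) follows. Taking $\psi(x)=\Phi(\nu+ts-x)$ gives (5).

(b) First hold an arbitrary nonempty compact subset $K$ of the unit ball fixed, and vary the parameters along a line. The function $\gamma$ is locally Lipschitz. Where it is differentiable, its derivative is that of an active $\gamma_\xi$, namely $(-s\dot t+Y\dot\lambda)/(1+r\xi_2)$. So $\Phi(\nu-\gamma)$ has, almost everywhere, the bounded derivative
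$$\varphi(\nu+ts-Y)\,(\dot\nu+s\dot t-Y\dot\lambda)+O(r).$$
Integrate this over a step of length $h$, average over $(s,g)$, and apply (4). The probability $\Pr(G>\gamma\mid K)$ changes by $h$ times the bracket in (6), plus $O(r|h|)+o(h)$, uniformly in $K$.

Now give each sample its own parameters $(t_i,\nu_i,r_i)$. Sample $i$ counts as correct when $(w_i+r_i\xi)\cdot z_i>0$, where $w_i=(t_i,1,0)$ and $\xi$ is shared. Couple the samples by keeping $G_i-\nu_i$ fixed. Change the parameters of the samples one at a time. The decomposition in (a) applies at each change, with $K$ determined by the other samples. So the increment of $J_m$ is an average of $m$ increments of the kind just estimated. This proves the Lipschitz property.

It remains to check that each of these sets $K$ converges, as $h\to0$, to its value at the original parameters. Almost surely the $z_i$ are linearly independent, so each $\mathcal C_I$ has nonempty interior. By (3), the convex set of $\xi$ in the unit ball that misclassify $I$ is then either empty or strictly feasible. An empty set stays empty under small parameter changes, and a strictly feasible one varies continuously in the Hausdorff metric.

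The set $K$ is the union of the nonempty sets with largest $|I|$, so it also varies continuously, and so does $\omega$. Dominated convergence and exchangeability give (6). ∎

### A.3 The width of the optimal set

**Lemma A.2.** *Let $m\le cn$.*

*(a) If $r\le c$, then $\mathbb E\bar\omega^3\le C\tau_m^3$ and $J_m\ge F(\nu,t)-C\tau_m$.*

*(b) For any $r>0$, if $J_m\ge1/3$, then*
$$r\le C\tau_m\sqrt{m/n}\qquad\text{and}\qquad\Pr(c\tau_m\le\omega\le C)\ge c.$$

*Proof.* Call a sample *absorbed* if deleting it leaves $N$ unchanged. For the last sample, this means $M\le Y$. Every optimal $\delta$ for the full batch misclassifies every absorbed sample, since it already leaves at least $N$ of the other samples correct. Let $Z$ be the matrix with rows $z_i$. Then
$$\#\{\text{absorbed}\}\le m-N,\qquad\sum_{i\text{ absorbed}}(M_i)_+^2\le\|Z\delta\|^2\le r^2\|Z\|_{op}^2 .$$
The first two columns of $Z$ have expected squared norm $O(m)$, so (F2) gives $\mathbb E\|Z\|_{op}^2\le Cn$. By exchangeability,
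$$\Pr(M>Y)\ge J_m,\qquad\mathbb E\big[M^2\mathbf 1\{0<M\le Y\}\big]\le C\rho^2/m.\tag{7}$$

(a) Given $(K,s,g)$, the density of $M$ is at least $c$ on $[0,1]$. With $\psi(x)=\min\{x_+,1\}$, (7) therefore gives $\mathbb E\psi(Y)^3\le C\rho^2/m$. By (4) and Jensen's inequality,
$$\mathbb E\bar\omega^3\le C(\rho^2/m+r^3)\le C\rho^2/m.$$
Also $\bar\omega\le\min\{\rho,1\}$, which proves the first claim.

Apply this bound and (5) at each batch size $j\le m$. We get
$$jJ_j-(j-1)J_{j-1}\ge F(\nu,t)-C\tau_j.$$
Since $\tau_j\le(m/j)^{1/3}\tau_m$, summing over $j$ proves the second claim.

(b) *The radius is small.* Let $X$ have rows $g_i$, and let $\mathbf M$ be the vector of margins, which is independent of $X$. The perturbation $\delta=(0,0,-X^\top(XX^\top)^{-1}\mathbf M)$ makes every margin zero. By (F2), $\mathbb E\|\delta\|^2\le Cm/n$. Markov's inequality gives $J_m\le Cm/\rho^2$, so $\rho^2\le Cm$. Hence $\rho/\sqrt m\le C\tau_m$, which is the bound on $r$. In particular, Lemma A.1 and part (a) apply.

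*The width is bounded with constant probability.* By (5) and (7), $\mathbb EF(\nu-\omega,t)\ge1/4$. Since $F(\nu-\omega,t)\le\Phi(\mu+T-\omega)$, there is a constant $\Omega$ such that
$$\Pr(\omega\le\Omega)\ge1/8.\tag{8}$$

*Some budget is usually left over.* Let $0<a\le1$ and $m\ge2$. We have $\omega F_\nu(\nu-\omega,t)\le C\bar\omega$. So (6) and part (a) give $|\partial_\lambda J_{m-1}|\le C\tau_m$ at all radii up to $r$. Since $N'$ is integer valued and nonincreasing in the radius,
$$\Pr\big(N'(re^{-a})\ne N'(r)\big)\le\mathbb E\big[N'(re^{-a})-N'(r)\big]\le Cma\tau_m .$$
For $m=1$ this probability is zero. Choose $a=\min\{1,c_1/(m\tau_m)\}$, with the constant $c_1$ small enough that the probability is at most $1/16$.

*Leftover budget gives width.* Suppose $N'(re^{-a})=N'(r)$. Then some optimal perturbation for the first $m-1$ samples has norm at most $re^{-a}$. Its projection $\delta_0$ onto their span is also optimal.

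The vectors $(0,0,h)$ with $h\perp g_1,\dots,g_{m-1}$ form a space of dimension at least $n-m$ that is orthogonal to this span. Adding to $\delta_0$ any such vector of norm at most $r\sqrt{1-e^{-2a}}$ preserves feasibility and optimality. Therefore
$$\omega\ge c\,r\sqrt{a(n-m)}\ge c\min\Big\{\rho,\frac{\rho}{\sqrt{m\tau_m}}\Big\}\ge c\tau_m,$$
where the last step uses $\rho\ge\tau_m$ and $\rho^2/m\ge\tau_m^3$. Together with (8), this shows $\Pr(c\tau_m\le\omega\le\Omega)\ge1/16$. ∎

### A.4 The non-robust weights are equal

**Lemma A.3.** *Let $m\le cn$ and $\kappa\in\{0,1\}$. A SAM solution with $|t|\le T$ and $\mathcal A\ge p$ has $v=u$.*

*Proof.* We know that $0<\nu\le\mu$. By rotation invariance, $\mathbb EN$ is unchanged if $\beta$ is replaced by a uniformly random vector of the same length, shared by the batch. Let $Q$ be the resulting law of the batch, and let $P$ be its law when $\beta=0$. For an independent copy $\beta'$ of this random vector,
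$$\mathrm{KL}(Q\|P)\le\ln\mathbb E_P\Big(\frac{dQ}{dP}\Big)^2=\ln\mathbb Ee^{m\beta\cdot\beta'}\le\frac{m^2\|\beta\|^4}{2(n-1)}.$$
The last step uses $\mathbb Ee^{x\zeta_1}\le e^{x^2/(2d)}$ for $\zeta$ uniform on the unit sphere of $\mathbb R^d$. Since $\|\beta\|^2\le2\mu(\mu-\nu)$, (F3) gives
$$\mathcal A(t,v)\le J_m(t,\nu,r)+\mu(\mu-\nu)\sqrt{m/(n-1)}.\tag{9}$$

For small $m/n$, it follows that $J_m(t,\nu,r)\ge1/3$. By Lemma A.2(b), $r$ is small. Then $1+\delta_2>0$ for every allowed perturbation, so $J_m$ is nondecreasing in $\nu$ and stays at least $1/3$ on $[\nu,\mu]$. On this interval, (6) and Lemma A.2(b) give $\partial_\nu J_m\ge c$. Therefore
$$\mathcal A(t,u)\ge J_m(t,\nu,r)+c(\mu-\nu).$$
For small $m/n$, this exceeds the right side of (9) unless $\nu=\mu$. ∎

### A.5 Proof for Theorem 4.1

Here $\tau_m=\tau$. Take a SAM solution. If $t=+\infty$, there is nothing to prove. If $T<t<\infty$, then $W_R/W_R^*\ge t/t^*\ge2$. The case $t<-T$ contradicts $\mathcal A\ge p$. So assume $|t|\le T$. By Lemmas A.3 and A.2(b), $v=u$ and $r\le C\tau\sqrt{m/n}$.

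Suppose $t<-r$. Reflecting the first coordinate shows that the objective at $t$ equals the objective at $|t|$ with $p$ replaced by $q$. At $|t|>r$, every perturbed first weight is positive, so $N$ is nondecreasing in each $s_i$.

Couple the signs monotonically as their parameter rises from $q$ to $p$. With positive probability, all signs change from $-1$ to $+1$ while all Gaussian coordinates are close to zero. On that event $N$ rises from $0$ to $m$. So $|t|$ is strictly better than $t$, a contradiction.

Suppose next that $-r\le t\le t^*+c_2\tau$. Let $t_0$ be the point of $[0,t^*]$ nearest to $t$. For all $\omega\ge0$,
$$L-(\mu-\omega)t_0=\mu(t^*-t_0)+\omega t_0\ge t^*\min\{\mu,\omega\}.$$
Let $\omega$ have its law at the solution $t$. By (2) and Lemma A.2(b), $\mathbb EF_t(\mu-\omega,t_0)\ge c\tau$. Since $F_{tt}$ is bounded, (6) gives
$$\partial_tJ_m\ge c\tau-C(c_2\tau+r).$$
This is positive when $c_2$ and $m/n$ are small enough, contradicting optimality. Hence $t>t^*+c_2\tau$, and $W_R/W_R^*=t/t^*\ge1+c\tau$. ∎

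### A.6 Proof for Theorem 4.2

(a) Let $A(w)$ be natural accuracy, let $f=F(\mu,\cdot)$, and let $\mathcal A_\infty(t,v)=\min_{\|\delta\|\le r}A(w+\delta)$. Perturbations within the plane spanned by $(1,0)$ and $(0,v)$ produce positive multiples of $(t',v)$ exactly for $t'\in[t_-,t_+]$, where
$$t_\pm=\frac{t\pm r\sqrt{1+t^2-r^2}}{1-r^2}.$$
Thus
$$\mathcal A_\infty(t,v)\le U(t):=\min\{f(t_-),f(t_+)\},$$
with strict inequality if $v\ne u$. Both $t_\pm$ are increasing bijections of $\mathbb R$, and $f$ is strictly unimodal. So $U$ has a unique maximizer $t_r$, at which $t_-<t^*<t_+$ and $f(t_-)=f(t_+)$.

Write $t_\pm=x\pm h$ at this point. Taylor expansion gives $f'(x)+f'''(x)h^2/6=O(h^4)$. By (2), $f''(t^*)=-\mu D_*$ and $f'''(t^*)=2\mu t^*D_*$. Hence
$$x=t^*(1+h^2/3)+O(h^4).\tag{10}$$
If only $w_1$ is perturbed, then $x=t$ and $h=r$, which proves the remark in Section 4.3. In our case, $t_r=(1-r^2)x$ and $h^2=(1+t^{*2})r^2+O(r^4)$. Therefore
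$$t_r=t^*\Big(1+\frac{t^{*2}-2}{3}r^2\Big)+O(r^4),\qquad U(t_r)=f(t^*)-\tfrac12\mu D_*(1+t^{*2})r^2+O(r^3).$$

It remains to show that $w=(t_r,u)$ attains this upper bound. Write a weight vector as $(a,b,\zeta)$, where $b$ is its component along $u$ and $\zeta\perp u$. Its accuracy is
$$A=F\Big(\frac{\mu b}{\sqrt{b^2+\|\zeta\|^2}},\ \frac{a}{\sqrt{b^2+\|\zeta\|^2}}\Big).$$
The values of $(a,b,\|\zeta\|)$ reached by a ball depend only on its radius and on their values at its center. So the problem is the same for all $n\ge2$, and we may take $\zeta$ to be a scalar.

Suppose a worst perturbation $\delta$ at $w$ has $\zeta\ne0$. The Lagrange condition is $\nabla A(w+\delta)=-\Lambda\delta$, and its $\zeta$-coordinate gives $\Lambda=\mu D_*+O(r)$. The point $w$ is within $O(r^2)$ of the critical point $(t^*,1,0)$ of $A$. Expanding around that point,
$$A(w+\delta)=f(t^*)+\tfrac12\delta\cdot\nabla A(w+\delta)+O(r^3)\ge f(t^*)-\tfrac12\mu D_*r^2-Cr^3 .$$
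For small $r$ this exceeds $U(t_r)$, a contradiction.

So $\zeta=0$, and unimodality gives $\mathcal A_\infty(t_r,u)=U(t_r)$, which exceeds $p$ for small $r$. Hence $(t_r,u)$ is the unique solution.

(b) Existence was shown in Section A.1. By (F4),
$$\sup|\mathcal A-\mathcal A_\infty|\le C\sqrt{(n+1)/m}.$$
As a function of $(t,\nu)$ on the compact set $[-\infty,\infty]\times[-\mu,\mu]$, the objective $\mathcal A_\infty$ is continuous and does not depend on $n$. Its unique maximizer is $(t_r,\mu)$. So for $m\ge C_rn$, every maximizer of $\mathcal A$ lies in a prescribed neighborhood of this point. If $t^*<\sqrt2$ and $r$ is small, then $t_r<t^*$, and we choose the neighborhood so that $t\mu/(t^*\nu)<1$ on it. ∎

### A.7 Proof for Theorem 4.3

For $|t|\le T$ we have $\tau_m=\Theta(\tau)$. Also, $\tau<1$ implies $\epsilon^2<m$, so $r\le C\sqrt{m/n}$ is small. For small $\tau$, Lemma A.2(a) gives
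$$\mathcal A(t^*,u)\ge F(\mu,t^*)-C\tau>p.$$
Classifiers that use only $x_1$ have accuracy at most $p$, and all others satisfy $\mathcal A\le F(\mu,t)$. So every point at least as good as $(t^*,u)$ has $t$ in a neighborhood of $t^*$ that shrinks with $\tau$. Solutions therefore exist by continuity, and Lemma A.3 gives $v=u$.

Along the constraint, $d\lambda/dt=\kappa t/(1+\kappa t^2)$. Applying (6) in both directions at a solution gives $\mathbb E\Psi(t,\omega)=O(r)$, where
$$\Psi(t,\omega)=F_t(\mu-\omega,t)-\frac{\kappa t\,\omega}{1+\kappa t^2}F_\nu(\mu-\omega,t).$$
Put $\theta=1-\kappa/(1+t^{*2})>0$. Use Taylor expansion of (2) when $\omega\le1$, and boundedness of $\Psi$ when $\omega>1$. This gives
$$\Psi(t,\omega)=D_*\big[\theta t^*\bar\omega-\mu(t-t^*)\big]+O\big(\bar\omega^2+(t-t^*)^2\big).\tag{11}$$

Lemma A.2 gives $\mathbb E\bar\omega=\Theta(\tau)$, $\mathbb E\bar\omega^2=O(\tau^2)$ and $r\le C\tau\sqrt{m/n}$. Since $|t-t^*|$ is small, (11) first yields $t-t^*=O(\tau)$, and then
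$$\mu(t-t^*)=\theta t^*\,\mathbb E\bar\omega+O(r+\tau^2).$$
Define $\epsilon_{AT}$ by $\sqrt n\,\epsilon_{AT}=\mu-L/t=\mu(t-t^*)/t$. Then
$$\sqrt n\,\epsilon_{AT}=\theta\,\mathbb E\bar\omega+O\big(\tau\sqrt{m/n}+\tau^2\big).\tag{12}$$
For small $m/n$ and $\tau$, this is positive and of order $\tau$. In particular $0<\epsilon_{AT}<\eta$, and by (1), $(t,u)$ is a positive multiple of $w^{AT}(\epsilon_{AT})$. Also $t-t^*$ is positive and of order $\tau$.

Natural accuracy is $F(\mu,t)$. At $t^*$, its first derivative vanishes and its second derivative is $-\mu D_*<0$. Robust accuracy at radius $\alpha\eta$ is $F((1-\alpha)\mu,t)$. By (2), its derivative at $t^*$ is a positive multiple of $\sinh(\alpha L)$. Both accuracy claims follow. ∎

### A.8 Proof for Theorem 4.4

(a) For $m=1$, the set $K$ is the whole unit ball. So $\omega=r\,\mathbb E\|g\|=\epsilon(1+O(1/n))$, and (12) gives the claim.

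(b) By Theorem 4.3 we may take $v=u$. Misclassifying all samples in a set $I$ requires
$$\sum_{i\in I}(M_i)_+^2\le r^2\sigma_{\max}(Z)^2.$$
The same inequality with $\sigma_{\min}(Z)$ is sufficient, by taking the minimum-norm solution of $(Z\delta)_i=-(M_i)_+\mathbf 1\{i\in I\}$. The first two columns of $Z$ have norm $o(\sqrt n)$ in probability. By (F2), both thresholds are therefore $m\tau^3(1+o(1))$ in probability.

Under either threshold, a largest set $I$ consists of the smallest margins. The law of large numbers shows that, along any sequence $t_n\to t\in[0,T]$,
$$J_m(t_n,\mu,r)\to\tilde J(t):=F(\mu-b(t),t),\qquad\text{where}\quad\int_0^{b(t)}x^2F_\nu(\mu-x,t)\,dx=\tau^3 .$$
For small $\tau$, this equation defines a smooth positive function $b$.

Every limit point $t$ of SAM solutions thus maximizes $\tilde J$ on $[0,T]$. By Theorem 4.3, $t=t^*+O(\tau)$, so $t$ is an interior point and $b=(3/D_*)^{1/3}\tau+O(\tau^2)$. Differentiating the equation for $b$ and integrating by parts gives
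$$0=\tilde J'(t)=\int_0^b\frac{2x}{b^2}\,F_t(\mu-x,t)\,dx .$$
The density $2x/b^2$ on $[0,b]$ has mean $2b/3$. Expansion (11) with $\kappa=0$ now gives $\mu(t-t^*)=\tfrac23t^*b+O(\tau^2)$. Hence
$$\mu-L/t=\tfrac23(3/D_*)^{1/3}\tau+O(\tau^2),$$
and the left side is the corresponding limit of $\sqrt n\,\epsilon_{AT}$. ∎
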